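# The Optimal Exponent of Hashing for Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing can locate the strongly associated pairs among many discrete variables without examining every pair. A hash for this task is given only a mutual information threshold, and not the joint distribution of the pairs it must catch. We determine what this ignorance costs. For $N$ variables over $k$ symbols, with $k\to\infty$ and $k=N^{o(1)}$, and for the threshold $\tau\log k$, the best data-independent bucketing scheme has cost $N^{\lambda+o(1)}$, where

$$\lambda=2-\frac{2\tau}{1+\kappa},\qquad \kappa=\max\Big\{\tau,\;1-\frac{\log\log N}{\log k}\Big\}.$$

The exponent is $2/(1+\tau)$ up to $k=(\log N)^{1/(1-\tau)}$, and then rises continuously towards $2-\tau$. The upper bound also holds for every fixed $k$, where it improves the exponent $2-\tau$ of Ferdosi, Gholami Davoodi and Mohimani. We also find the exponent for lists of unequal sizes. It shows that for large alphabets no polynomial amount of memory gives $N^{o(1)}$ query cost, although polynomial memory suffices when the joint distribution is known.

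## 1 Introduction

Large collections of discrete measurements are often screened for dependent pairs, for instance to reconstruct gene networks or to fit graphical models. Mutual information is a natural score because it presumes nothing about the form of the dependence. Evaluating it on all pairs takes quadratic time.

Ferdosi et al. [2020] avoid this by placing variables in buckets and comparing only those that share a bucket. When most pairs are independent, their scheme finds the pairs with empirical mutual information at least $\tau\log k$ at cost $N^{2-\tau+o(1)}$. Unlike a hash for a distance or for a given noise model, their scheme must serve all joint distributions above the threshold at once.

In this paper, we ask how much that requirement costs, and we give matching upper and lower bounds. The answer depends on how $k$ compares with $\log N$. In the hardest instances, each value of one variable leaves about $k^{1-\tau}$ likely values for the other. A test that knows this list can check membership in it. A test that does not know the list must wait for values to repeat, and a useful bucket can constrain only about $\log N$ samples. So the exponent starts to rise when $k^{1-\tau}$ passes $\log N$. Our lower bound confirms this picture for arbitrary buckets, which may depend on any number of samples in any way.

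## 2 Related Work

Ferdosi et al. [2020] introduced the problem and its cost model. They treat $k$ as a constant and do not show that their exponent is optimal. Dubiner [2010] developed bucketing codes, with information-theoretic lower bounds, for a *known* joint distribution. Gholami Davoodi et al. [2019] gave decision-tree constructions in that setting. For constant $k$, these methods can be run on a fine net of joint distributions, so they are the closest precedent for our fixed-$k$ bound. Such a net is too large in the range where our exponent rises.

Hypercontractivity gives lower bounds for hashing and filtering under one fixed product distribution [O'Donnell et al., 2014, Andoni et al., 2017, Ahle and Knudsen, 2020]. We follow this general plan. However, a scheme can be tuned to any single joint distribution (Proposition 1), so we need an inequality for a *mixture* of product distributions. One ingredient is the Gaussian encoding argument of Keller et al. [2023], which we reproduce in Step 1 of Appendix D. Our algorithm builds buckets as products of small filter families, as do Becker et al. [2016] and Christiani [2017].

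Fast matrix multiplication finds a planted correlated pair by a method other than bucketing [Valiant, 2015, Karppa et al., 2018, Alman and Zhang, 2023], and our lower bound does not apply to it. The exponent $2\omega/3$ of Karppa et al. is at least $4/3$. Ours is below $4/3$ for all $k=N^{o(1)}$ when $\tau>2/3$.

## 3 Definitions

Logarithms are natural, and $[k]=\{1,\dots,k\}$. A *data point* is a string in $[k]^S$ holding $S$ samples of one variable.

**Definition 1 (Associated Pair)** *For data points $X,Y$, let $\hat P_{XY}(x,y)$ be the fraction of positions $s$ with $(X_s,Y_s)=(x,y)$. Its marginals are $\hat P_X$ and $\hat P_Y$, and its mutual information is $I(X,Y)$. The pair is* associated *if $I(X,Y)\ge\tau\log k$.*

**Definition 2 (Bucketing Scheme)** *A* bucketing scheme *is a random finite family of pairs $(A_v,B_v)$ of subsets of $[k]^S$, drawn independently of the data. Given lists $\mathcal X$ and $\mathcal Y$, bucket $v$ receives the points of $\mathcal X$ in $A_v$ and the points of $\mathcal Y$ in $B_v$. The* cost *is the number of insertions plus the number of triples $(X,Y,v)$ with $X\in\mathcal X$ and $Y\in\mathcal Y$ both in bucket $v$. The scheme is* complete *if each associated pair lies in some $A_v\times B_v$ with probability at least $1/2$.*

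**Definition 3 (Unrelated Pair)** *Two random data points are* unrelated *if they are independent and the law of each is invariant under permutations of the $S$ positions.*

For example, two points are unrelated if each independently draws a marginal from an arbitrary prior and then takes i.i.d. samples from it.

## 4 Problem Statement and Model

Fix $\tau\in(0,1)$ and $\delta>0$. The lists $\mathcal X$ and $\mathcal Y$ have $N$ and $M=N^\delta$ points, and the goal is to report all associated pairs. We let $N\to\infty$ and assume throughout that

$$2\le k\le N^{o(1)},\qquad S\ge k^2\log^2N .$$

A random input is *admissible* if all but at most $N+M$ of its $NM$ pairs are unrelated. The other pairs are arbitrary, and $\mathcal X=\mathcal Y$ is allowed.

The simplest admissible input is the *uniform input*, whose points are all independent and uniform. If $a_v$ and $b_v$ are the densities of $A_v$ and $B_v$ in $[k]^S$, the expected cost on this input is

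$$W=N\,\mathbb B_x+M\,\mathbb B_y+NM\,\mathbb B,\tag{1}$$

where $\mathbb B_x=\mathbb E\sum_va_v$, $\mathbb B_y=\mathbb E\sum_vb_v$ and $\mathbb B=\mathbb E\sum_va_vb_v$. Our upper bound holds on every admissible input, and our lower bound holds already on the uniform input. Both are stated in terms of

$$\kappa=\max\Big\{\tau,\,1-\frac{\log\log N}{\log k}\Big\},\qquad 
\lambda=1+\delta-\tau\min\Big\{\frac{1+\delta}{1+\kappa},\,\frac1\kappa,\,\frac\delta\kappa\Big\}.\tag{2}$$

For $\delta=1$ this is the exponent in the abstract. In all cases $\lambda\ge\max\{1,\delta\}$.

## 5 Structure of the Buckets

We first make the alphabet large and remove heavy symbols. Let $t$ be the least positive integer with $K:=k^t\ge\log\log N$, and put $\tilde P_X=\hat P_X+1/(tk)$.

A *probe* consists of $t$ independent uniform positions. If $X$ has the symbols $x_1,\dots,x_t$ at these positions, its *label* is $(x_1,\dots,x_t,j)$, where $j$ is uniform in

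$$\Big\{1,\dots,\Big\lceil K\prod_{i\le t}\tilde P_X(x_i)\Big\rceil\Big\}.$$

The index $j$ is drawn independently for each probe, each string and each of the two lists. We call a pair *flat* if $\hat P_{XY}(x,y)\le(1+1/t)\tilde P_X(x)\tilde P_Y(y)$ for all $x,y$.

**Lemma 1** *Let $U$ and $V$ be the labels of $X$ and $Y$ under a common random probe.*

1. *Each of $U,V$ takes at most $4K$ values, each with probability at most $1/K$.*
2. *If the pair is associated, then $I(U;V)\ge\tau\log K$.*
3. *If the pair is flat, then each value of $(U,V)$ has probability at most $e/K^2$.*

*Moreover, an unrelated pair is flat with probability $1-N^{-\omega(1)}$.*

Now set

$$\Lambda=\frac{\log N}{\log K},\quad r=\Big\lfloor\min\Big\{K^{1-\tau},\frac{\Lambda}{\log^2\Lambda}\Big\}\Big\rfloor,\quad m=r\lceil\log\Lambda\rceil,\quad \pi=\frac{rK^{\tau-2}}{12\log K}.$$

A *test* consists of $m$ independent probes. In a test of *type 1*, a point of $\mathcal X$ passes if its $m$ labels are all equal, and a point of $\mathcal Y$ passes if it has at most $r$ distinct labels. *Type 2* exchanges the two lists. Neither rule names a symbol, so neither needs the joint distribution.

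**Lemma 2** *We have $K^m=N^{o(1)}$ and $\pi=K^{-(1+\kappa-\tau)+o(1)}$. For a random test of type 1:*

1. *any $X$ passes with probability at most $K^{-m(1-o(1))}$;*
2. *any $Y$ passes with probability at most $K^{-m(\kappa-o(1))}$;*
3. *both members of a flat pair pass with probability at most $K^{-m(1+\kappa-o(1))}$;*
4. *both members of an associated pair pass with probability at least $\pi^m$.*

Lemmas 1 and 2 are proved in Appendix A.

## 6 Searching for Associated Pairs

The buckets are the leaves of a decision tree in which each level uses tests of one type. The proportions of the two types are given by

$$(z_1,z_2)=\begin{cases}(\delta/\kappa,\;0)&\text{if }\delta\le\kappa,\\[2pt] (0,\;1/\kappa)&\text{otherwise, if }\delta\ge1/\kappa,\\[2pt] \Big(\dfrac{1-\kappa\delta}{1-\kappa^2},\;\dfrac{\delta-\kappa}{1-\kappa^2}\Big)&\text{otherwise.}\end{cases}$$

In each case $z_1,z_2\ge0$, and substitution gives

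$$z_1+\kappa z_2\le1,\qquad \kappa z_1+z_2\le\delta,\qquad 1+\delta-\tau(z_1+z_2)\le\lambda.\tag{3}$$

**Algorithm 1 (Matching Data Points by Repeated Labels)**

*Input:* lists $\mathcal X,\mathcal Y$ and the threshold $\tau$. *Output:* associated pairs.

1. For $i=1,2$, create $L_i=\lceil z_i\Lambda/m\rceil$ levels of type $i$.
2. On each level, draw $F=\lceil(2/\pi)^m\rceil$ independent tests of its type. A bucket is a choice of one test from every level.
3. For each point, list the tests it passes on each level. Insert it into every bucket in the Cartesian product of these lists. Store only nonempty buckets.
4. For each pair sharing a bucket, compute $I(X,Y)$, and report the pair if it is associated.

## 7 Complexity Analysis of Algorithm 1

The cost comes from inserting $\mathcal X$, inserting $\mathcal Y$ and checking pairs. The next lemma bounds each part and gives the true positive rate.

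**Lemma 3** *In Algorithm 1, the following hold.*

1. *Any $X$ enters at most $N^{\kappa z_1+z_2-\tau(z_1+z_2)+o(1)}$ buckets in expectation.*
2. *Any $Y$ enters at most $N^{z_1+\kappa z_2-\tau(z_1+z_2)+o(1)}$ buckets in expectation.*
3. *A flat pair shares at most $N^{-\tau(z_1+z_2)+o(1)}$ buckets in expectation.*
4. *An associated pair shares a bucket with probability $1-o(1)$.*

The proof is in Appendix B.

## 8 Theoretical Guarantees

**Theorem 1** *Algorithm 1 defines a complete bucketing scheme. On every admissible input, its expected cost is at most $N^{\lambda+o(1)}$ and its expected running time is at most $S\cdot N^{\lambda+o(1)}$.*

**Remark 1** *With $O(\log N)$ repetitions, all associated pairs are reported with probability at least $1-1/N$. For fixed $k$ and $M=N$ the exponent is $2/(1+\tau)$, which is smaller than $2-\tau$ for every $\tau\in(0,1)$.*

Our main result is that this exponent is optimal.

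**Theorem 2** *Suppose that $k\to\infty$, however slowly. Then every complete bucketing scheme has expected cost $W\ge N^{\lambda-o(1)}$ on the uniform input, however large $S$ is.*

If $\mathcal X$ is stored and the points $Y$ arrive as queries, then $N\mathbb B_x$ measures the memory and $\mathbb B_y+N\mathbb B$ is the cost of one query.

**Corollary 1** *Suppose that $k\to\infty$. Among complete schemes with memory $N^{O(1)}$, the optimal query cost is $N^{1-\tau/\kappa\pm o(1)}$.*

The next statement shows that the rise of $\kappa$ above $\tau$ is caused by not knowing the distribution.

**Proposition 1** *Suppose that a scheme only has to catch the pairs with one given empirical joint distribution, whose mutual information is at least $\tau\log k$. Then the upper bounds of Theorem 1 and Corollary 1 hold with $\kappa$ replaced by $\tau$.*

Theorem 1 and Proposition 1 are proved in Appendix B.

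For Theorem 2, we hide the dependence in a random bipartite graph. Fix $\tau'\in(\tau,1)$ and put

$$w=k^{\tau'},\qquad d=k/w,\qquad \eta=1/\log k .$$

Let $G\in\{0,1\}^{k\times k}$ have independent entries of mean $1/w$. Call $G$ *good* if it satisfies both of the following conditions, where $C_0\ge1$ is a large absolute constant:

- every row mean and every column mean of $wG$ lies in $[1-\eta,1+\eta]$;
- the matrix with entries $G(x,y)-1/w$ has spectral norm at most $C_0\sqrt d$.

Writing $\mathrm{row}(x)$, $\mathrm{col}(y)$ and $\mathrm{all}$ for the row, column and overall means of $wG$, define

$$g(x,y)=\frac{wG(x,y)-\mathrm{row}(x)-\mathrm{col}(y)+\mathrm{all}}{1+3\eta},\qquad P_G=\frac{1+g}{k^2},\qquad \bar P=\mathbb E_G\big[\mathbf 1_{\rm good}\,P_G^{\otimes S}\big].$$

**Lemma 4** *For large $k$, each good $G$ gives a probability distribution $P_G$ with uniform marginals, and $\bar P$ gives mass at least $1/3$ to the associated pairs.*

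**Lemma 5** *For each $\varepsilon>0$ there is a constant $C$ such that the following holds for large $k$. Let $D\ge1$ be an integer, and let $\varepsilon\le\alpha\le\beta\le1-\alpha$ satisfy*

$$w\le k^{\alpha}\Big(\frac{k}{\min\{D,d\}}\Big)^{\beta}.\tag{4}$$

*Then for every $S$ and all $A,B\subseteq[k]^S$ with densities $a,b$,*

$$\bar P(A\times B)\le C^D a^{1-\alpha}b^{1-\beta}+\big(C_0/\sqrt d\big)^D\sqrt{ab}.$$

**Remark 2** *Averaging over $G$ is what allows $D$ in place of $d$ in (4). The difficulty is that the $S$ samples together determine $G$. The proof shows that only $D$ positions at a time need to benefit from the averaging. The remaining positions are controlled for each good $G$ separately.*

Lemmas 4 and 5 are proved in Appendices C and D. Theorem 2 and Corollary 1 are deduced in Appendix E.

## 9 Examples

We report no experiments. The table evaluates the optimal exponents for $\tau=1/2$ and $k\to\infty$.

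| Alphabet size | $\kappa$ | All pairs, $M=N$ | One query, polynomial memory |
|---|---|---|---|
| $k\le\log^2N$ | $1/2$ | $4/3$ | $0$ |
| $k=\log^3N$ | $2/3$ | $7/5$ | $1/4$ |
| $k=\log^4N$ | $3/4$ | $10/7$ | $1/3$ |
| $k=(\log N)^{\omega(1)}$ | $1-o(1)$ | $3/2$ | $1/2$ |

By Proposition 1, a scheme that knows the joint distribution achieves the exponents of the first row in every row.

## 10 Conclusion

We have determined the optimal exponent of data-independent bucketing for a mutual information threshold, for all growing subpolynomial alphabets and all polynomially related list sizes. The exponent $2-\tau$ of Ferdosi et al. can be lowered whenever $k$ is at most polylogarithmic in $N$, and it is optimal when $k=(\log N)^{\omega(1)}$. For bounded $k$ we claim only the upper bound. The $o(1)$ terms decay slowly, so the results concern asymptotic exponents rather than practical running times.

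## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The total mass of $\tilde P_X$ is $1+1/t$, so there are at most $K+K(1+1/t)^t\le4K$ labels. A label has probability at most $\prod_i\hat P_X(x_i)\big/\big(K\prod_i\tilde P_X(x_i)\big)\le1/K$. For a flat pair, the same calculation bounds each joint probability by $(1+1/t)^t/K^2\le e/K^2$. The labels determine $t$ independent samples from $\hat P_{XY}$, so data processing gives $I(U;V)\ge t\,I(X,Y)$. This proves the three items.

For an unrelated pair, condition on $X$ and on $\hat P_Y$. Then $S\hat P_{XY}(x,y)$ is hypergeometric, with mean at most $\mu=S\tilde P_X(x)\tilde P_Y(y)$, and $\mu\ge S/(tk)^2$. Chernoff's bound holds for sampling without replacement [Hoeffding, 1963]. Hence this count exceeds $(1+1/t)\mu$ with probability at most

$$e^{-\mu/(3t^2)}\le e^{-\log^2N/(3t^4)}.$$

Since $t=O(\log\log\log N)$, a union bound over the $k^2$ cells gives $N^{-\omega(1)}$. ∎

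**Proof of Lemma 2.** Both $K$ and $\Lambda$ tend to infinity. Thus $r\ge1$, $r=o(m)$ and $m=O(\Lambda/\log\Lambda)$. The last bound gives $K^m=N^{o(1)}$.

Next, $K^{1-\kappa}=\min\{K^{1-\tau},\log N\}$. For $t=1$ this is the definition of $\kappa$. For $t>1$ we have $k\le K\le(\log\log N)^2$, and both sides equal $K^{1-\tau}$. In particular $r\le K^{1-\kappa}$. If $\log N\ge K^2$, then $\Lambda/\log^2\Lambda\ge K$ for large $N$. Otherwise $\log\Lambda\le2\log K$, so $\Lambda/\log^2\Lambda\ge\log N/(4\log^3K)$. In both cases $r=K^{1-\kappa-o(1)}$, which gives the estimate for $\pi$.

Take a union bound over the common label of $X$ and over $r$ labels covering those of $Y$. By Lemma 1, the first three probabilities are at most

$$4K\cdot K^{-m},\qquad(4K)^r(r/K)^m,\qquad(4K)^{r+1}(er/K^2)^m .$$

Since $r=o(m)$, items 1–3 follow.

For item 4, it suffices to find a label $u$ and a set $\mathcal V$ of at most $r$ labels with

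$$\Pr[U=u,\ V\in\mathcal V]\ge\pi.\tag{5}$$

By Lemma 1, the joint entropy of $(U,V)$ is at most $H:=\log(16K^{2-\tau})$. Call a value of $(U,V)$ *heavy* if its probability is at least $e^{-H-1}=K^{\tau-2}/(16e)$. Markov's inequality, applied to the negative log-probability, shows that the heavy values have total mass at least $1/(H+1)\ge1/(3\log K)$. So for some $u$, the heavy values with first entry $u$ have total mass at least $1/(12K\log K)$.

If there are at most $r$ such values, take all of them. Their mass is at least $\pi$ because $r\le K^{1-\tau}$. Otherwise take $r$ of them. Their mass is at least $rK^{\tau-2}/(16e)\ge\pi$. ∎

## Appendix B: Proofs of Lemma 3, Theorem 1 and Proposition 1

**Proof of Lemma 3.** We have $F=K^{m(1+\kappa-\tau+o(1))}$. By Lemma 2, on a level of type 1 the expected numbers of tests passed by $X$, by $Y$, and by both members of a flat pair are at most

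$$K^{m(\kappa-\tau+o(1))},\qquad K^{m(1-\tau+o(1))},\qquad K^{m(-\tau+o(1))}.$$

Type 2 exchanges the first two bounds. For fixed data the levels are independent, so the expectations multiply. Since $K^{mL_i}=N^{z_i+o(1)}$ and $z_1,z_2$ are bounded, items 1–3 follow.

On a given level, an associated pair passes no common test with probability at most $(1-\pi^m)^F\le\exp(-2^m)$. There are $O(\Lambda)=O(e^m)$ levels and $m\to\infty$. A union bound gives item 4. ∎

**Proof of Theorem 1.** Completeness is item 4 of Lemma 3. By items 1–3 and (3), the insertions and the flat pairs cost at most $N^{\lambda+o(1)}$ in expectation.

A pair cannot share more buckets than either of its members enters. So any pair shares at most $N^{\lambda+o(1)}/\max\{N,M\}$ buckets in expectation. By Lemma 1, the expected number of pairs that are not flat is at most $N+M+1$. These pairs therefore also cost at most $N^{\lambda+o(1)}$.

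There are $N^{o(1)}$ probes in total, so all tests can be evaluated on one point in time $S\cdot N^{o(1)}$. Listing and sorting the insertions takes time $N^{o(1)}$ per insertion. Each mutual information computation takes time $S\cdot N^{o(1)}$. Since $\lambda\ge\max\{1,\delta\}$, the time bound follows. ∎

**Proof of Proposition 1.** Take $r=\lfloor K^{1-\tau}\rfloor$ and $m=\lceil\log\Lambda\rceil$. The given distribution determines the law of $(U,V)$, so $u$ and $\mathcal V$ in (5) can be computed in advance. In a test of type 1, let $X$ pass if all its labels equal $u$, and let $Y$ pass if all its labels lie in $\mathcal V$. Define type 2 symmetrically.

The first three probabilities in Lemma 2 are now at most $K^{-m}$, $(r/K)^m$ and $(er/K^2)^m$, with no union bound. The fourth is at least $\pi^m$ for pairs with the given distribution. We still have $K^m=N^{o(1)}$ and $m\ge\log\Lambda$. So the proofs of Lemma 3 and Theorem 1, and of the upper bound in Corollary 1, apply with $\kappa=\tau$. ∎

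## Appendix C: Proof of Lemma 4

Each row sum and column sum of $G$ is binomial with mean $d$. The condition on the means therefore fails with probability at most $4ke^{-\eta^2d/3}=o(1/k)$.

For a matrix with i.i.d. centered entries, the expected spectral norm is at most an absolute constant times the expected largest Euclidean norm of a row or column [Seginer, 2000]. For $G-1/w$, the squared row and column norms are at most $3d$ when the condition on the means holds, and they are always at most $k$. So the expected spectral norm is $O(\sqrt d)$. By Markov's inequality, $G$ is good with probability at least $1/2$ when $C_0$ is large.

Fix a good $G$. The rows and columns of $g$ have mean zero, and

$$1+g\ge\frac{wG}{1+3\eta}\ge0,\qquad|g|\le wG+2.\tag{6}$$

Thus $P_G$ is a distribution with uniform marginals. The support of $G$ has at most $2k^2/w$ cells, and its mass under $P_G$ is at least $(1-\eta)/(1+3\eta)\ge1-4\eta$.

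Draw $(X,Y)$ from $P_G^{\otimes S}$. With probability at least $1-4\sqrt\eta$, at most a fraction $\sqrt\eta$ of the samples fall outside the support of $G$. The entropy of $\hat P_{XY}$ is then at most $\log2+\log(2k^2/w)+2\sqrt{\log k}$.

The entropy of $\hat P_X$ is $\log k$ minus its Kullback–Leibler divergence from the uniform distribution. This divergence is at most the $\chi^2$-divergence, whose mean is $(k-1)/S\le1$. So it is at most $\sqrt{\log k}$ with probability at least $1-\sqrt\eta$. The same holds for $\hat P_Y$.

Hence, with probability at least $1-6\sqrt\eta$,

$$I(X,Y)\ge\log w-4\sqrt{\log k}-\log4\ge\tau\log k .$$

Finally, $\frac12(1-6\sqrt\eta)\ge\frac13$ for large $k$. ∎

## Appendix D: Proof of Lemma 5

Put $q=1/\alpha$ and $p=1/(1-\beta)$. The conjugate exponent of $p$ is $1/\beta$, and

$$\max\{2,\,p,\,1/\beta\}\le q\le1/\varepsilon .$$

The letter $C$ denotes constants, at least $1$, that depend only on $\varepsilon$ and may change from line to line. Norms of functions on finite sets use the uniform probability measure. A matrix $Q$ acts by $(Qf)(x)=\mathbb E_y\,Q(x,y)f(y)$.

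We use two standard facts: Riesz–Thorin interpolation, and the inequality $\|Q^{\otimes n}\|_{s\to s'}\le\|Q\|_{s\to s'}^n$ for $s\le s'$, which follows from Minkowski's inequality. All endpoint bounds that we interpolate also hold for complex functions.

On one coordinate, let $\mathsf E$ be the averaging operator, $\Delta=\mathrm{Id}-\mathsf E$, and $R_\rho=\mathsf E+\rho\Delta$. A subscript $J\subseteq[S]$ means that the operator acts on each coordinate in $J$. Every $f$ on $[k]^S$ is the sum of the orthogonal components $f^{=J}=\Delta_J\mathsf E_{J^c}f$. We call $f$ *homogeneous of degree $j$* if only components with $|J|=j$ occur.

For good $G$ we have $g=\Delta(wG-1)\Delta/(1+3\eta)$. Hence $g=\Delta g=g\Delta$ and, for large $k$,

$$\|g\|_{2\to2}\le\|wG-1\|_{2\to2}\le\sigma:=C_0/\sqrt d=C_0\sqrt{w/k}\le1 .$$

On any set of coordinates, define $T_G^{(j)}=\sum_{|J|=j}g_J\mathsf E_{J^c}$. Expanding $(\mathsf E+g)^{\otimes S}$ gives

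$$P_G^{\otimes S}(A\times B)=\sum_{j\ge0}\big\langle\mathbf 1_A,\,T_G^{(j)}\mathbf 1_B\big\rangle .$$

By orthogonality, the terms with $j>D$ contribute at most $\sigma^D\sqrt{ab}$ in total. It remains to prove that, for each $j\le D$,

$$\|f_j\|_q\le C^jb^{1-\beta},\qquad\text{where } f_j=\mathbb E_G\big[\mathbf 1_{\rm good}\,T_G^{(j)}\mathbf 1_B\big].\tag{7}$$

Indeed, Hölder's inequality then gives $\langle\mathbf 1_A,f_j\rangle\le C^ja^{1-\alpha}b^{1-\beta}$, and summing over $j\le D$ proves the lemma.

### Step 1: A moment inequality

This step follows Keller et al. [2023]. We show that if $f$ is homogeneous of degree $j$, then

$$\|f\|_q^q\le C^{jq}\sum_{|J|\le j}\mathbb E_{x_J}\big\|\Delta_Jf(x_J,\cdot)\big\|_2^q .\tag{8}$$

Let $2\le s\le q$ and $\rho=2^{-q/2}/q$. For real $c$ and $z$, Taylor's theorem gives

$$|c+z|^s\le|c|^s+s\,\mathrm{sgn}(c)|c|^{s-1}z+s^22^s\big(|c|^{s-2}z^2+|z|^s\big).$$

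For $\phi:[k]\to\mathbb R$, take $c=\mathsf E\phi$ and $z=\rho\Delta\phi$, and average. The linear term vanishes, and $s^22^s\rho^2\le1$. Since $\|\phi\|_2^2=c^2+\|\Delta\phi\|_2^2$, we obtain

$$\|R_\rho\phi\|_s^s\le|c|^{s-2}\|\phi\|_2^2+\|\Delta\phi\|_s^s\le\|\phi\|_2^s+\|\Delta\phi\|_s^s .\tag{9}$$

Let $\Gamma$ be the linear map that fixes constants and sends an orthonormal basis of the mean-zero functions on $[k]$ to independent standard Gaussians. Then $\|\phi\|_2=\|\Gamma\phi\|_2\le\|\Gamma\phi\|_q$. So (9) gives $\|R_\rho\phi\|_q^q\le\|\Gamma\phi\|_q^q+\|\Delta\phi\|_q^q$. Apply this to one coordinate at a time, integrating over the others:

$$\rho^{jq}\|f\|_q^q=\|R_\rho^{\otimes S}f\|_q^q\le\sum_J\|\Gamma_{J^c}\Delta_Jf\|_q^q .$$

The terms with $|J|>j$ vanish. For fixed $x_J$, the function $\Gamma_{J^c}\Delta_Jf(x_J,\cdot)$ is a Gaussian polynomial of degree at most $j$, with $2$-norm $\|\Delta_Jf(x_J,\cdot)\|_2$. By Gaussian hypercontractivity [O'Donnell, 2014, Chapter 11], its $q$-norm is at most $(q-1)^{j/2}$ times its $2$-norm. This proves (8).

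### Step 2: The coordinates outside $J$

We show that for every good $G$ and every $n$, on any number of coordinates,

$$\|T_G^{(n)}\|_{p\to2}\le C^n.\tag{10}$$

If $\beta\ge1/2$, then $p\ge2$, and (10) follows from $\|T_G^{(n)}\|_{2\to2}\le\sigma^n\le1$.

Suppose that $\beta<1/2$, and let $s=1/\beta\in(2,q]$. By (6),

$$\|g\|_{1\to2}=\max_y\|g(\cdot,y)\|_2\le\sqrt{2w}+2\le4\sqrt w .$$

Interpolate between this bound and $\|g\|_{2\to2}\le C_0\sqrt{w/k}$, with weights $1-2\beta$ and $2\beta$. This gives $\|g\|_{p\to2}\le4C_0\sqrt w\,k^{-\beta}$. By (4), $w\le k^{\alpha+\beta}\le k^{2\beta}$. Hence $\|g\|_{p\to2}\le4C_0$, and the adjoint satisfies $\|g^*\|_{2\to s}\le4C_0$.

Given $\psi:[k]\to\mathbb R$, put $\phi=\mathsf E\psi+g^*\psi/(8C_0)$. Since $g^*\psi=g^*\Delta\psi$, we have $\|\Delta\phi\|_2\le\|\Delta\phi\|_s\le\frac12\|\Delta\psi\|_2$. By (9),

$$\|R_\rho\phi\|_s^2\le\|\phi\|_2^2+\|\Delta\phi\|_s^2\le(\mathsf E\psi)^2+\tfrac12\|\Delta\psi\|_2^2\le\|\psi\|_2^2 .$$

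Thus $\|\mathsf E+\gamma g^*\|_{2\to s}\le1$ for $\gamma=\rho/(8C_0)$. By duality and tensorization, every tensor power of $\mathsf E+\gamma g$ is a contraction from $L_p$ to $L_2$. The degree-$n$ component of the image of a function $h$ is $\gamma^nT_G^{(n)}h$. Taking this component does not increase the $2$-norm, which proves (10).

### Step 3: The coordinates in $J$

This is the only step that gains from averaging over $G$. For $i\le D$ and $x,y\in[k]^i$, define

$$Q_i(x,y)=\mathbb E_G\Big[\mathbf 1_{\rm good}\prod_{\ell\le i}\big(wG(x_\ell,y_\ell)+2\big)\Big].$$

We show that

$$\|Q_i\|_{p\to q}\le C^i.\tag{11}$$

*Case $D\le d$.* Drop the indicator, which only increases the nonnegative entries of $Q_i$. Distinct cells of $G$ are independent, and a cell that occurs $n\ge1$ times contributes

$$\mathbb E(wG+2)^n\le3(w+2)^{n-1}\le3^nw^{n-1}.$$

Hence $Q_i(x,y)\le3^iw^{\mathrm{rep}(x,y)}$, where $\mathrm{rep}(x,y)$ counts the indices $\ell$ at which $(x_\ell,y_\ell)$ repeats an earlier cell.

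Let $n_\ell$ be the number of $\ell'<\ell$ with $x_{\ell'}=x_\ell$. Given $x$ and $y_1,\dots,y_{\ell-1}$, a uniform $y_\ell$ causes a repetition with probability at most $n_\ell/k$. Integrating $y_i,\dots,y_1$ in this order gives

$$\mathbb E_y\,w^{\mathrm{rep}(x,y)/\beta}\le\prod_{\ell\le i}\big(1+w^{1/\beta}n_\ell/k\big).$$

Put $\nu=\beta q\ge1$. Given $x_1,\dots,x_{\ell-1}$, the values of $n_\ell$ over the $k$ choices of $x_\ell$ sum to $\ell-1\le D$. So $\mathbb E_{x_\ell}n_\ell^\nu\le D^\nu/k$, and

$$\mathbb E_{x_\ell}\big(1+w^{1/\beta}n_\ell/k\big)^\nu\le2^{\nu-1}\Big(1+\big(w\,(D/k)^\beta k^{-\alpha}\big)^q\Big)\le2^\nu,$$

where the last step uses (4). Now apply Hölder's inequality in $y$, and integrate $x_i,\dots,x_1$ in this order:

$$\|Q_i\|_{p\to q}\le\Big(\mathbb E_x\|Q_i(x,\cdot)\|_{1/\beta}^q\Big)^{1/q}\le3^i\,2^{\nu i/q}\le6^i .$$

*Case $D>d$.* Now (4) reads $w^{1-\beta}\le k^\alpha$. For good $G$,

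$$\|wG-1\|_{1\to\infty}\le w,\qquad\|wG-1\|_{\infty\to\infty}\le3,\qquad\|wG-1\|_{2\to2}\le C_0\sqrt{w/k}.$$

Interpolating with weights $1-\alpha-\beta$, $\beta-\alpha$ and $2\alpha$ gives

$$\|wG-1\|_{p\to q}\le3C_0\,w^{1-\beta}k^{-\alpha}\le3C_0 .$$

So $\|wG+2\|_{p\to q}\le6C_0$. Since $p\le q$, we may tensorize, and averaging over good $G$ gives (11).

### Step 4: Summing over $J$

Put $h_J=\Delta_JR_{1/2}^{\otimes S}\mathbf 1_B$. We show that

$$\Big(\sum_{J\subseteq[S]}\|h_J\|_p^q\Big)^{1/q}\le b^{1-\beta}.\tag{12}$$

Both $R_{1/2}$ and $\Delta R_{1/2}=\Delta/2$ are contractions on $L_1$ and on $L_\infty$. Hence $\|h_J\|_1\le b$ and $\|h_J\|_\infty\le1$. By orthogonality,

$$\sum_J\|h_J\|_2^2=\sum_{J'}2^{|J'|}4^{-|J'|}\big\|\mathbf 1_B^{=J'}\big\|_2^2\le b .$$

If $\beta\le1/2$, then $\|h_J\|_p\le\|h_J\|_1^{1-2\beta}\|h_J\|_2^{2\beta}$, so $\sum_J\|h_J\|_p^{1/\beta}\le b^{(1-\beta)/\beta}$. If $\beta>1/2$, then $p>2$, so $\sum_J\|h_J\|_p^p\le\sum_J\|h_J\|_2^2\le b$. Since $q\ge\max\{p,1/\beta\}$, either bound implies (12).

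### Step 5: Proof of (7)

Let $|J|=i\le j\le D$. The identities $\Delta\mathsf E=0$, $\Delta g=g\Delta=g$, $gR_{1/2}=g/2$ and $\mathsf ER_{1/2}=\mathsf E$ give

$$\Delta_JT_G^{(j)}\mathbf 1_B=2^j\big(g_J\otimes T_G^{(j-i)}\big)h_J,$$

where $T_G^{(j-i)}$ acts on the coordinates outside $J$. Define $H_J(y_J)=\|h_J(y_J,\cdot)\|_p$. This function does not depend on $G$, and $\|H_J\|_p=\|h_J\|_p$. The triangle inequality, (6) and (10) give, for every $x_J$,

$$\begin{aligned}\big\|\Delta_Jf_j(x_J,\cdot)\big\|_2&\le2^j\,\mathbb E_G\Big[\mathbf 1_{\rm good}\,\mathbb E_{y_J}\prod_{\ell\in J}|g(x_\ell,y_\ell)|\cdot\big\|T_G^{(j-i)}h_J(y_J,\cdot)\big\|_2\Big]\\&\le C^j\,(Q_iH_J)(x_J).\end{aligned}$$

The function $f_j$ is homogeneous of degree $j$. Applying (8), (11) and (12) in turn,

$$\|f_j\|_q^q\le C^{jq}\sum_{|J|\le j}\|Q_{|J|}H_J\|_q^q\le C^{jq}\sum_J\|h_J\|_p^q\le C^{jq}\,b^{(1-\beta)q}.$$

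This is (7). ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We may assume that $W\le N^{1+\delta}$. Fix $\varepsilon\in(0,1/2)$, and use the graph distribution with $\tau'=\tau+\varepsilon(1-\tau)$. Let $(\alpha_0,\beta_0)$ be either of the points

$$\Big(\frac{\tau}{1+\kappa},\frac{\tau}{1+\kappa}\Big),\qquad\Big(0,\frac\tau\kappa\Big).$$

Since $\tau\le\kappa\le1$, both satisfy $\alpha_0\le\beta_0\le1-\alpha_0$ and $\alpha_0+\kappa\beta_0=\tau$. Set $\alpha=(1-2\varepsilon)\alpha_0+\varepsilon$ and $\beta=(1-2\varepsilon)\beta_0+\varepsilon$. Then $\varepsilon\le\alpha\le\beta\le1-\alpha$, and

$$\alpha+\kappa\beta=(1-2\varepsilon)\tau+\varepsilon(1+\kappa)\ge\tau'.$$

Take $D=\lceil4(2+\delta)\log N/\log d\rceil$. Since $k\to\infty$, we have $D=o(\log N)$. For large $N$ this choice has three consequences:

- $C^D=N^{o(1)}$.
- $(C_0/\sqrt d)^D\le d^{-D/4}\le N^{-2-\delta}$.
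- $k/\min\{D,d\}\ge\max\{k/\log N,\,k^\tau\}=k^\kappa$, so (4) holds.

Completeness, Lemma 4 and Lemma 5 now give

$$\frac16\le\mathbb E\sum_v\bar P(A_v\times B_v)\le N^{o(1)}\,\mathbb E\sum_va_v^{1-\alpha}b_v^{1-\beta}+N^{-2-\delta}\,\mathbb E\sum_v\sqrt{a_vb_v}.$$

Since $\sqrt{ab}\le a+b$, the last term is at most $N^{-2-\delta}W\le1/N$. For the first term, the weighted AM–GM inequality gives

$$(Na)^{1-\alpha}(Mb)^{1-\beta}=(Na)^\beta(Mb)^\alpha(NMab)^{1-\alpha-\beta}\le Na+Mb+NMab .$$

Comparing with (1), we obtain

$$W\ge N^{1+\delta-\alpha-\delta\beta-o(1)}\ge N^{1+\delta-\alpha_0-\delta\beta_0-(1+\delta)\varepsilon-o(1)}.$$

Mutual information is symmetric, so the argument also applies to the rectangles $B_v\times A_v$. This gives the same bound with $\alpha_0$ and $\beta_0$ exchanged. Over all these choices, $\alpha_0+\delta\beta_0$ takes the values $\tau(1+\delta)/(1+\kappa)$, $\tau\delta/\kappa$ and $\tau/\kappa$. Choosing the smallest yields $W\ge N^{\lambda-(1+\delta)\varepsilon-o(1)}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

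**Proof of Corollary 1.** For the upper bound, run Algorithm 1 with $\delta=1/\tau$, so that $(z_1,z_2)=(0,1/\kappa)$. By Lemmas 1 and 3, the memory is at most $N^{1+(1-\tau)/\kappa+o(1)}$ and the query cost is at most $N^{1-\tau/\kappa+o(1)}$.

For the lower bound, suppose that $N\mathbb B_x\le N^c$ for a constant $c>0$. Completeness does not depend on $M$, so we may apply Theorem 2 with $\delta=c+1$. Since $\lambda\ge1+\delta-\tau/\kappa$,

$$N^c+N^\delta(\mathbb B_y+N\mathbb B)\ge N^{\delta+1-\tau/\kappa-o(1)}.$$

As $\tau\le\kappa$, the term $N^c$ is negligible compared with the right side. Dividing by $N^\delta$ proves the claim. ∎
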